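# From Score Matching Back to Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Markov generator defines a score matching objective. We ask whether the Markov process can be dispensed with, and prove three converses on general state spaces. A loss built from the ratio of the data and model densities has a denoising form if and only if it has the Lévy–Khintchine form of a generalised score matching loss. The gradient of any proper loss that is convex in the log-density generates a reversible Markov process, and the excess loss lies between two Fisher informations of that process, with sharp constants. A proper loss that is local and convex, or that is quadratic, comes from a diffusion. No differentiability of the loss is assumed.

**Keywords:** denoising Markov models, Dirichlet forms, maximum principle, proper scoring rules, score matching

## 1. Introduction

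Score matching fits a density that is known only up to a constant (Hyvärinen, 2005). Much of its usefulness comes from three properties. It has a denoising form, which is how diffusion models are trained (Vincent, 2011). It is convex on every exponential family. It is in fact quadratic there, so that the estimator solves a linear system.

Benton et al. (2024) extended the method to general state spaces by attaching an objective to each Markov generator. Their construction covers Euclidean and manifold diffusions, as well as the discrete objective of Campbell et al. (2022), now often called the score entropy (Lou et al., 2024). Ren et al. (2026) developed it for Lévy-type processes. In these works a Markov process is given and a loss is derived from it. Yet none of the three properties mentions a process, and one might hope to find different losses that share them.

The main contribution of this paper is to show that each property forces a Markov structure. For losses built from the density ratio, the denoising property determines a fixed diffusion coefficient and jump kernel (Theorem 1). Convexity determines a reversible process for each model (Theorem 2), which controls the excess loss from both sides (Theorem 3). Being quadratic, or local and convex, determines a diffusion (Theorem 4).

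The closest recent work is that of Nagai and Yano (2026). For a class of scoring rules that they construct, they show that the gradient is a symmetric Stein operator. They note that its bilinear form is a Dirichlet form whenever this operator is a Markov generator. Theorem 2 shows that this is so for every convex rule, however constructed. Quantitative links between fitting and mixing are known for particular losses: score matching and pseudolikelihood (Koehler et al., 2023), and preconditioned score matching (Qin and Risteski, 2024). Theorem 3 gives a two-sided, non-asymptotic link for all convex proper losses at once.

## 2. Background

### 2.1 Generalised score matching

Given a generator $\mathcal L$, Benton et al. (2024) define the score matching operator
$$\Phi_{\mathcal L}(f)=\frac{\mathcal Lf}{f}-\mathcal L\log f .$$
They fit a model $\varphi$ to a data density $q$ by minimising the explicit objective $\mathbb E_q[\Phi_{\mathcal L}(q/\varphi)]$. Up to a term not involving $\varphi$, this is the expectation under $q$ of the implicit loss
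$$\frac{\mathcal L^*\varphi}{\varphi}+\mathcal L\log\varphi. \tag{1}$$
When $q$ is a mixture of noised datapoints, one may instead average the explicit objective over the mixture components. This is the denoising form.

### 2.2 Proper scoring rules

A loss is *proper* if its expectation under $q$ is minimised at $\varphi=q$. Proper losses that need no normalising constant are plentiful. On the real line there are local ones of every even order (Parry et al., 2012; see Ehm and Gneiting, 2012, for order two). Weighted score matching is known to be convex and quadratic on exponential families; see Shetty et al. (2026) for a general treatment. On finite spaces, criteria for convexity of a proper loss under a given parameterisation are given by Williamson et al. (2016).

## 3. Objectives with a denoising form

### 3.1 Notation and set-up

Let $\mathcal X$ be a locally compact separable metric space, and let $\nu$ be a finite measure on it with full support. Densities and unlabelled integrals are with respect to $\nu$. Let $\bar{\mathcal X}$ be $\mathcal X$ if this is compact, and its one-point compactification otherwise.

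We fix a uniformly dense set $\mathcal C\subseteq C(\bar{\mathcal X})$ of test functions. We assume that $\alpha(h_1,\dots,h_m)\in\mathcal C$ whenever $h_i\in\mathcal C$ and $\alpha$ is smooth. Then $\mathcal C$ is an algebra containing the constants and cut-off functions for disjoint closed subsets of $\bar{\mathcal X}$. On a manifold we take $\mathcal C=\mathbb R+C_c^\infty$, and on a finite space we take all functions.

Data and model densities, not necessarily normalised, belong to $\mathcal C_+=\{e^h:h\in\mathcal C\}$. For instance, on $\mathbb R^d$ with $\nu$ Gaussian, our hypotheses and conclusions concern compactly supported perturbations of a Gaussian.

### 3.2 A representation theorem

A *ratio loss* is a map $\Phi:\mathcal C_+\to C(\mathcal X)\cap L^1(\nu)$ with $\Phi\ge0$, $\Phi(1)=0$ and $\Phi(cf)=\Phi(f)$ for constants $c>0$. We assume no regularity in $f$. Its explicit objective is
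$$\mathcal J(q,\varphi)=\int q\,\Phi(q/\varphi).$$
We say that $\Phi$ *has a denoising form* if, for all probability densities $q_1,q_2\in\mathcal C_+$ and all $t\in(0,1)$,
$$t\mathcal J(q_1,\varphi)+(1-t)\mathcal J(q_2,\varphi)-\mathcal J(tq_1+(1-t)q_2,\varphi)\quad\text{does not depend on }\varphi. \tag{2}$$
This asks that denoising be valid for two datapoints, whatever their noised laws $q_1,q_2$. It holds whenever $\mathcal J$ has an implicit form.

**Theorem 1.** *A ratio loss has a denoising form if and only if, for every $x\in\mathcal X$,*
$$\Phi(f)(x)=\frac12a_x(\log f,\log f)+\int\Big\{\frac{f(y)}{f(x)}-1-\log\frac{f(y)}{f(x)}\Big\}N_x(\mathrm dy). \tag{3}$$
*Here $a_x$ is a non-negative symmetric bilinear form on $\mathcal C$ obeying the Leibniz rule $a_x(gh,\cdot)=g(x)a_x(h,\cdot)+h(x)a_x(g,\cdot)$, and $N_x$ is a measure on $\bar{\mathcal X}\setminus\{x\}$ that integrates $(h-h(x))^2$ for all $h\in\mathcal C$. The pair $(a_x,N_x)$ is unique.*

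Mass of $N_x$ at infinity represents killing. On a manifold, the two ingredients can be assembled into an operator.

**Corollary 1.** *Let $\mathcal X$ be a smooth manifold without boundary, possibly of dimension zero. A ratio loss has a denoising form if and only if it equals $\Phi_{\mathcal L}$ for a linear operator $\mathcal L:\mathcal C\to C(\mathcal X)$ such that $\mathcal Lh(x)\le0$ whenever $h$ attains its maximum at $x$.*

When $\mathcal X$ is compact, the martingale problem for such an operator has a solution from every initial law (Ethier and Kurtz, 1986, Theorem 4.5.4). Theorem 1 and Corollary 1 are proved in Appendix A.

**Example 1 (Euclidean Diffusion).** On $\mathbb R^d$, suppose that $\Phi(f)(x)$ depends only on $f$ near $x$. Then $N_x=0$, and $\mathcal J$ is a weighted Fisher divergence. No such loss can involve higher derivatives of $\log f$.

**Example 2 (Discrete Space CTMC).** On a finite space, the Leibniz rule applied to indicators gives $a_x=0$. So $\mathcal J$ is the score entropy of the continuous-time Markov chain (CTMC) with rates $B_{xy}=N_x(\{y\})$.

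Example 2 has a close relative in economics, and we claim no novelty for it. Building on Pomatto et al. (2023), Bloedel and Zhong (2020) single out the information costs with potential $\sum B_{xy}q(x)\log\{q(x)/q(y)\}$ through additivity over independent experiments. The Bregman divergence of this potential is the score entropy.

Ren et al. (2026) reach Lévy-type objectives by assuming a Feller process and applying the theorem of Courrège (1965). Theorem 1 assumes neither a process nor a linear operator. The ratio hypothesis cannot be dropped, since the excess loss of any proper scoring rule satisfies (2).

## 4. Convex objectives

### 4.1 The Markov process of a convex objective

We now leave ratio losses. An *objective* is a map $S:\mathcal C_+\to C(\mathcal X)\cap L^2(\nu)$ with $S(c\varphi)=S(\varphi)$ for $c>0$. The value $S(\varphi)(x)$ is the loss of the model $\varphi$ at the datapoint $x$. We call $S$

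- *proper* if the excess loss $D(q,\varphi)=\int q\{S(\varphi)-S(q)\}$ is always non-negative;
- *convex* if $h\mapsto S(e^h)(x)$ is convex for each $x$.

Convexity says that the empirical loss is convex in the natural parameter, for every dataset and every exponential family in $\mathcal C_+$. The two properties together give a maximum principle.

**Lemma 1.** *Let $S$ be proper and convex. If $\psi\le\varphi$ everywhere and $\psi(x)=\varphi(x)$, then $S(\psi)(x)\le S(\varphi)(x)$.*

By convexity, we may define at every point
$$\mathcal A_\varphi h=\lim_{t\downarrow0}\frac{S(\varphi e^{th})-S(\varphi)}{t}.$$
We also put $\mathcal E_\varphi(g,h)=-\int\varphi g\,\mathcal A_\varphi h$ and $\mathcal E_\varphi(h)=\mathcal E_\varphi(h,h)$.

**Theorem 2.** *Let $S$ be proper and convex, and let $\varphi\in\mathcal C_+$. Then $\mathcal A_\varphi:\mathcal C\to L^2(\nu)$ is linear. It extends to the generator of a conservative Markov semigroup which is reversible with respect to $\varphi\nu$, and whose Dirichlet form is the closure of $\mathcal E_\varphi$.*

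The gradient of the loss is therefore the rate at which the sufficient statistics drift when a sampler for the model is started at the data. In other words, every convex proper objective is an infinitesimal form of contrastive divergence. Hyvärinen (2007) made this connection for score matching and pseudolikelihood.

**Example 3 (Euclidean Diffusion).** In terms of Lebesgue densities, $S(\varphi)=\Delta\log\varphi+\frac12\|\nabla\log\varphi\|^2$ gives the Langevin generator $\mathcal A_\varphi=\Delta+\nabla\log\varphi\cdot\nabla$.

**Example 4 (Discrete Space CTMC).** For the loss (1) with rates $B$, the operator $\mathcal A_\varphi$ has rates $B_{xy}+B_{yx}\varphi(y)/\varphi(x)$. This is the corrector of Campbell et al. (2022).

**Example 5 (Denoising Autoencoder).** On a finite space, corrupt $x$ to $z$ using a kernel $K$, and let $\varphi(\cdot\mid z)$ be the posterior under the prior $\varphi$. The loss $-\sum_zK(x,z)\log\varphi(x\mid z)$ is proper and convex. Its process, at unit rate, corrupts the state and resamples it from the posterior. Erasing a random coordinate gives pseudolikelihood and Glauber dynamics. Erasing everything gives maximum likelihood and independent resampling.

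Propriety alone is not enough. Consider the Brier loss $-2p_x+\sum_yp_y^2$ on three points, where $p=\varphi/\sum\varphi$. Its rate from $1$ to $3$ would be $2p_3(p_1+p_3-\sum_y p_y^2)$, which is negative at $p=(0.1,0.8,0.1)$.

### 4.2 Bounds on the excess loss

The form $\mathcal E_\varphi$ is defined by the behaviour of $S$ infinitesimally close to $\varphi$. Nevertheless, it controls the excess loss for every data density.

**Theorem 3.** *Let $S$ be proper and convex, let $q,\varphi\in\mathcal C_+$ and put $f=q/\varphi$. Then*
$$\mathcal E_\varphi(\sqrt f)\;\le\;D(q,\varphi)\;\le\;\mathcal E_\varphi(f,\log f). \tag{4}$$

The right-hand side is the explicit objective of Benton et al. for the generator $\mathcal A_\varphi$. The left-hand side is the Donsker–Varadhan information of that generator. The lower bound is the harder one. In the special case of Example 5 it is an entropy inequality of Miclo (1997).

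Both constants are optimal. Take Example 4 on two points, with $B_{12}=1$ and $B_{21}=0$, and put $r=f(2)/f(1)$. The three terms of (4), divided by $q(1)$, are
$$(\sqrt r-1)^2,\qquad r-1-\log r,\qquad (r-1)\log r .$$
The first two are asymptotically equal as $r\to\infty$, and the last two as $r\to0$.

Now let $\varphi$ be a probability density, and take infima over probability densities $q\ne\varphi$ in $\mathcal C_+$. Let $\lambda$ be the spectral gap of the process in Theorem 2. Its log-Sobolev and modified log-Sobolev constants are
$$\rho=\inf_q\frac{\mathcal E_\varphi(\sqrt f)}{\mathrm{KL}(q\|\varphi)},\qquad \rho_0=\inf_q\frac{\mathcal E_\varphi(f,\log f)}{\mathrm{KL}(q\|\varphi)} .$$
Write $H(q,\varphi)=1-(\int\sqrt{q\varphi})^2$, which is the squared Hellinger distance to within a factor of two.

**Corollary 2.** *For every proper convex objective,*
$$\lambda\le\inf_q\frac{D(q,\varphi)}{H(q,\varphi)}\le2\lambda,\qquad\quad \rho\le\inf_q\frac{D(q,\varphi)}{\mathrm{KL}(q\|\varphi)}\le\rho_0 .$$

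So a convex loss controls the squared Hellinger error linearly exactly when its own sampler has a spectral gap. Koehler et al. (2023) found that score matching deteriorates when Langevin dynamics mixes slowly. Corollary 2 shows that changing to another convex loss helps, in this worst-case sense, only by changing to a faster sampler. For pseudolikelihood, the second pair of inequalities recovers the known position of approximate tensorisation between the two log-Sobolev inequalities (Caputo et al., 2015). The results of this section are proved in Appendix B.

## 5. Relationship to classical score matching

Call $S$ *local* if $S(\varphi)(x)=S(\psi)(x)$ whenever $\varphi=\psi$ near $x$. The log-likelihood is not local in this sense, as it requires normalisation. Call $S$ *quadratic* if $S(e^h)=S(1)+Bh+\frac12Q(h,h)$, with $B$ linear and $Q$ symmetric bilinear.

A *symmetric diffusion operator* is a linear map $\mathcal L:\mathcal C\to C(\mathcal X)\cap L^2(\nu)$ which is symmetric in $L^2(\nu)$ and has $\mathcal L1=0$, and whose carré du champ $\mathcal L(gh)-g\mathcal Lh-h\mathcal Lg$ is non-negative definite and obeys the Leibniz rule.

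**Theorem 4.** *For a proper objective $S$, the following are equivalent:*

*(a) $S$ is local and convex;*

*(b) $S$ is quadratic;*

*(c) $S(\varphi)=S(1)+\mathcal L\varphi/\varphi+\mathcal L\log\varphi$ for a symmetric diffusion operator $\mathcal L$.*

The proof is in Appendix C. Condition (c) is the loss (1) with $\mathcal L^*=\mathcal L$. On $\mathbb R^d$ it gives
$$D(q,\varphi)=\tfrac12\int q\,(\nabla\log f)^\top a\,\nabla\log f$$
for a fixed matrix field $a$. Thus, among local proper rules of all orders and in all dimensions, only weighted score matching is convex.

No locality is assumed in (b). On a finite space a local objective does not depend on $\varphi$. So no non-trivial proper objective on a finite space is quadratic on all exponential families.

## 6. Discussion

We have shown that generalised score matching accounts for all ratio losses with a denoising form, and that Markov processes underlie all convex proper losses.

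These statements have limits. The operator in Corollary 1 is only shown to map test functions to continuous functions, and we do not claim uniqueness for its martingale problem. Theorem 2 says nothing about the cost of simulating the process, which for maximum likelihood draws exact samples. Finally, we require convexity on all exponential families in $\mathcal C_+$. A loss designed for a single family may escape the results of Sections 4 and 5.

## Appendix A. Proofs from Section 3

### A.1 Proof of Theorem 1

For $f,g\in\mathcal C_+$, define the continuous function
$$\gamma(f,g)=fg\{\Phi(fg)-\Phi(f)-\Phi(g)\},$$
and write $\gamma_x$ for its value at $x$. The map $\gamma$ is symmetric and positively homogeneous in each argument, and $\gamma(1,\cdot)=0$.

**Step 1: bilinearity.** Since $\mathcal J$ is homogeneous of degree one in $q$, condition (2) says that $q\mapsto\mathcal J(q,\varphi)-\mathcal J(q,\psi)$ is additive on $\mathcal C_+$ for all $\varphi,\psi$. Now
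$$\int\varphi\,\gamma(f,g)=\mathcal J(\varphi fg,\varphi)-\mathcal J(\varphi fg,\varphi g)-\int\varphi fg\,\Phi(g).$$
Integrals against all $\varphi\in\mathcal C_+$ determine an integrable continuous function. So (2) holds if and only if $\gamma(f,g)$ is additive in $f$.

Suppose that (3) holds. The Leibniz rule and Taylor's theorem give $a_x(\log f,\cdot)=a_x(f,\cdot)/f(x)$. Direct substitution then gives
$$\gamma_x(f,g)=a_x(f,g)+\int(f-f(x))(g-g(x))\,\mathrm dN_x. \tag{5}$$
This is additive in $f$, so (2) holds.

For the converse, assume (2). Then $\gamma$ extends to a symmetric bilinear map on $\mathcal C=\mathcal C_+-\mathcal C_+$.

**Step 2: positivity.** On $\mathcal C_+$ we have
$$\gamma(kg,h)+h\gamma(k,g)=kgh\{\Phi(kgh)-\Phi(k)-\Phi(g)-\Phi(h)\}.$$
The left-hand side is therefore symmetric in $g,h$, and by trilinearity it remains so on $\mathcal C$. Fix $x$ and let $\mathfrak m=\{h\in\mathcal C:h(x)=0\}$. We obtain
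$$\gamma_x(kg,h)=\gamma_x(g,kh)\qquad(g,h\in\mathfrak m,\ k\in\mathcal C). \tag{6}$$
Given $h\in\mathfrak m$, let $r=(h+\sqrt{h^2+4})/2\in\mathcal C_+$, so that $h=r-1/r$. By (6),
$$\gamma_x(h,h)=\gamma_x(rh,h/r)=-\gamma_x(r^2,r^{-2})=\Phi(r^2)(x)+\Phi(r^{-2})(x)\ge0 .$$

**Step 3: the characteristics.** This step follows the algebraic approach to Lévy–Khintchine formulae (see Schürmann, 1993). For $h\in\mathfrak m$ and $k\in\mathcal C_+$, (6) gives $\gamma_x(kh,h)=\gamma_x(\sqrt kh,\sqrt kh)\ge0$. By the Riesz theorem, there is a finite measure $\mu_h$ on $\bar{\mathcal X}$ with $\gamma_x(kh,h)=\int k\,\mathrm d\mu_h$ for all $k\in\mathcal C$.

By (6) again, $g^2\mu_h=\mu_{gh}=h^2\mu_g$ for $g,h\in\mathfrak m$. The measures $g^{-2}\mu_g$ on the open sets $\{g\ne0\}$ thus agree on overlaps. They define a measure $N_x$ on $\bar{\mathcal X}\setminus\{x\}$ such that $\mu_h=h^2N_x$ away from $x$.

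Define $a_x$ by (5). Then $a_x(1,\cdot)=0$, and $a_x(h,h)=\mu_h(\{x\})\ge0$ on $\mathfrak m$. For $g,h\in\mathfrak m$ we have $a_x(gh,gh)=g(x)^2\mu_h(\{x\})=0$. By Cauchy–Schwarz, $a_x(gh,\cdot)=0$, which gives the Leibniz rule. Any pair as in the theorem satisfies $\mu_h=a_x(h,h)\delta_x+h^2N_x$ by (5), so the pair is unique.

**Step 4: recovering $\Phi$.** Let $\Phi_0(f)$ be the right-hand side of (3) at our fixed $x$. It is finite, and $\Phi_0(e^{h/n})=O(n^{-2})$. Since $\Phi$ and $\Phi_0$ have the same $\gamma_x$, the difference $\delta(h)=\Phi(e^h)(x)-\Phi_0(e^h)$ is additive in $h$. As $\Phi\ge0$,
$$\delta(h)=n\,\delta(h/n)\ge-n\,\Phi_0(e^{h/n})\to0 .$$
So $\delta\ge0$. Since $\delta(-h)=-\delta(h)$, we conclude that $\delta=0$. ∎

### A.2 Proof of Corollary 1

If $\Phi=\Phi_{\mathcal L}$, then $\gamma(f,g)=\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf$ is bilinear, and Step 1 gives (2).

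Conversely, assume (3). Let $\xi^1,\dots,\xi^d\in\mathcal C$ be coordinates on a coordinate ball $U$, and put $d^i_x=\xi^i-\xi^i(x)$. For $x\in U$, the Leibniz rule gives $a_x(g,h)=\sum a_x(\xi^i,\xi^j)\,\partial_ig(x)\,\partial_jh(x)$. Set
$$\mathcal Lh(x)=\frac12\sum_{i,j}a_x(\xi^i,\xi^j)\partial_{ij}h(x)+\int\Big\{h-h(x)-\sum_i\partial_ih(x)\,d_x^i\Big\}\mathrm dN_x .$$

To see that this is finite and continuous near $x_0\in U$, take $\xi^0\in\mathcal C$ equal to $0$ near $x_0$ and to $1$ outside a compact subset of $U$. Split the integrand using $1=(\xi^0)^2+\{1-(\xi^0)^2\}$, and apply Taylor's theorem to the second part. For $x$ near $x_0$, the integrand becomes $\sum_{i,j=0}^dr_{ij}(x,\cdot)d_x^id_x^j$ with $r_{ij}$ jointly continuous, and
$$\mathcal Lh(x)=\sum_{i,j=0}^d\int r_{ij}(x,\cdot)\,\mathrm d\mu_x^{ij},\qquad \mu^{ij}_x=a_x(\xi^i,\xi^j)\delta_x+d^i_xd^j_xN_x .$$
The signed measures $\mu_x^{ij}$ have total variation at most $\{\gamma_x(\xi^i,\xi^i)\gamma_x(\xi^j,\xi^j)\}^{1/2}$, which is locally bounded. They are weakly continuous in $x$, because $\int k\,\mathrm d\mu^{ij}_x=\gamma_x(k\xi^i,\xi^j)-\xi^i(x)\gamma_x(k,\xi^j)$ for $k\in\mathcal C$. Hence $\mathcal Lh$ is continuous.

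At a maximum of $h$, both terms of $\mathcal Lh$ are non-positive. Substitution gives $\Phi_{\mathcal L}=\Phi$ on $U$. Both properties are preserved when we patch these operators with a partition of unity. ∎

## Appendix B. Proofs from Section 4

Throughout this appendix, $S$ is proper and convex.

### B.1 Proof of Lemma 1

Write $\psi=\varphi e^{-h}$, with $h\ge0$ and $h(x)=0$, and suppose that the claim fails. Then $S(\psi)-S(\varphi)\ge2\delta>0$ on a relatively compact open neighbourhood $U$ of $x$. Take $b\in\mathcal C$ with $b\ge0$, $b(x)=0$ and $b=1$ outside $U$, and put
$$\Delta_\epsilon=S(\varphi e^{-h-\epsilon b})-S(\varphi).$$
By convexity, $\Delta_\epsilon\ge\Delta_0+\epsilon(\Delta_0-\Delta_{-1})$ for $\epsilon>0$. We may therefore fix $\epsilon>0$ with $\Delta_\epsilon\ge\delta$ on $U$.

Let $u=h+\epsilon b$. For $t\ge1$, propriety and then convexity give
$$0\ge\frac1t\int\varphi e^{-tu}\{S(\varphi e^{-tu})-S(\varphi)\}\ge\int\varphi e^{-tu}\Delta_\epsilon\ge\delta e^{-t\epsilon/2}\int_{\{u<\epsilon/2\}}\varphi-e^{-t\epsilon}\int\varphi|\Delta_\epsilon| .$$
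The last step uses $u\ge\epsilon$ outside $U$. The open set $\{u<\epsilon/2\}$ contains $x$, so it has positive measure. The right-hand side is then positive for large $t$, a contradiction. ∎

In particular, at every $x$,
$$g\le h,\ g(x)=h(x)\quad\Longrightarrow\quad\mathcal A_\varphi g(x)\le\mathcal A_\varphi h(x). \tag{7}$$

### B.2 Differentiability

A *smooth curve* is a family $h_s=\alpha(s,k_1,\dots,k_m)$, for $s$ in a compact interval, with $k_i\in\mathcal C$ and $\alpha$ smooth.

**Lemma 2.**

*(a) We have $\int\varphi\mathcal A_\varphi h=0$. On any fixed finite-dimensional subspace of $\mathcal C$, the map $h\mapsto\mathcal A_\varphi h(x)$ is linear for almost every $x$.*

*(b) Let $\log\varphi_s$ and $h_s$ be smooth curves. Then $\mathcal A_{\varphi_s}h_s$ is bounded in $L^2$. Moreover, $s\mapsto S(\varphi_s)$ is Lipschitz and differentiable in $L^2$, with derivative $\mathcal A_{\varphi_s}\partial_s\log\varphi_s$.*

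*(c) For $k\in\mathcal C^m$, the map $\theta\mapsto\mathcal A_{\varphi e^{\theta\cdot k}}h$ is continuous from $\mathbb R^m$ to $L^2$.*

*Proof.* (a) For $0<t\le1$, the quotient $\Delta_t=\{S(\varphi e^{th})-S(\varphi)\}/t$ lies between $S(\varphi)-S(\varphi e^{-h})$ and $S(\varphi e^h)-S(\varphi)$. So it converges in $L^2$. Propriety gives $\int\varphi\Delta_t\ge0\ge\int\varphi e^{th}\Delta_t$, whence $\int\varphi\mathcal A_\varphi h=0$.

Directional derivatives of a convex function are sublinear. Thus $\mathcal A_\varphi h+\mathcal A_\varphi(-h)$ is non-negative with zero integral against $\varphi$, and so vanishes almost everywhere. A sublinear functional that is odd on each element of a basis is linear.

(b) Let $I$ be a cube containing the range of $k=(k_1,\dots,k_m)$, and let $\|\cdot\|$ be the $C^2(I)$ norm. Suppose that $\|\alpha\|\le R$. For each $x$, Taylor's theorem gives a quadratic polynomial $P$ with $P\ge\alpha$ on $I$ and equality at $k(x)$. Its coefficients lie in a cube depending only on $R$ and $I$. Let $P_j$ be the finitely many vertices of that cube. By Lemma 1 and convexity,
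$$S(e^{\alpha(k)})\le\max_jS(e^{P_j(k)}).$$
Also $S(e^{\alpha(k)})\ge2S(1)-S(e^{-\alpha(k)})$. So $|S(e^{\alpha(k)})|\le M_R$ for some $M_R\in L^2$. A convex function bounded by $M$ on the ball of radius $R+1$ is $2M$-Lipschitz on the ball of radius $R$. Hence
$$|S(e^{\alpha(k)})-S(e^{\beta(k)})|\le2M_{R+1}\|\alpha-\beta\|\qquad(\|\alpha\|,\|\beta\|\le R). \tag{8}$$
This gives the boundedness and Lipschitz claims. It also lets us replace $\log\varphi_{s+t}$ by $\log\varphi_s+t\,\partial_s\log\varphi_s$ at a cost $O(t^2)$ in $L^2$. The derivative then follows from (a).

(c) Fix $\theta_0$. By (a), for almost every $x$ the convex function $(\theta,t)\mapsto S(\varphi e^{\theta\cdot k+th})(x)$ is differentiable at $(\theta_0,0)$. Directional derivatives of a finite convex function are continuous at any point of differentiability (Rockafellar, 1970, Corollary 24.5.1). We conclude by (8) and dominated convergence. ∎

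Parts (a) and (c) give the expansion
$$D(\varphi e^{\epsilon h},\varphi)=-\int_0^\epsilon\!\!\int\varphi\,(e^{\epsilon h}-e^{th})\,\mathcal A_{\varphi e^{th}}h\;\mathrm d\nu\,\mathrm dt=\frac{\epsilon^2}2\mathcal E_\varphi(h)+o(\epsilon^2). \tag{9}$$

### B.3 Proof of Theorem 2

Linearity is Lemma 2(a). For symmetry, let $\varphi_\theta=\varphi e^{\theta_1g+\theta_2h}$ and $G(\theta)=\int\varphi_\theta S(\varphi_\theta)$. By Lemma 2,
$$\partial_1G=\int g\varphi_\theta S(\varphi_\theta),\qquad\partial_2\partial_1G=\int gh\varphi_\theta S(\varphi_\theta)-\mathcal E_{\varphi_\theta}(g,h).$$
The same holds with the roles exchanged, and these derivatives are continuous. Equality of mixed partial derivatives shows that $\mathcal E_\varphi$ is symmetric.

Let $\Gamma_\varphi(g,h)=\frac12\{\mathcal A_\varphi(gh)-g\mathcal A_\varphi h-h\mathcal A_\varphi g\}$ and $\Gamma_\varphi(h)=\Gamma_\varphi(h,h)$. Then $\mathcal E_\varphi(g,h)=\int\varphi\,\Gamma_\varphi(g,h)$. By Lemma 2(a), for almost every $x$,
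$$\Gamma_\varphi(h)(x)=\tfrac12\mathcal A_\varphi[(h-h(x))^2](x). \tag{10}$$
So (7) gives $0\le\Gamma_\varphi(\alpha(h))\le\Gamma_\varphi(h)$ for smooth $\alpha$ with $|\alpha'|\le1$. Thus $\mathcal E_\varphi$ is non-negative and Markovian. It is closable, being the form of a densely defined non-negative symmetric operator.

The closure of a closable Markovian symmetric form is a Dirichlet form, and its semigroup is sub-Markovian (Fukushima et al., 2011, Theorems 3.1.1 and 1.4.1). The generator is the Friedrichs extension of $\mathcal A_\varphi$. Since $\mathcal A_\varphi1=0$, the semigroup is conservative. ∎

### B.4 Proof of Theorem 3 and Corollary 2

We first bound how quickly the Dirichlet form can fall as the density is lowered.

**Lemma 3.** *Let $\log\varphi_s$, for $s\in[0,T]$, be a smooth curve with $g_s:=-\partial_s\log\varphi_s\ge0$. Then for all $h\in\mathcal C$,*
$$\mathcal E_{\varphi_0}(h)-\mathcal E_{\varphi_T}(h)\le2\int_0^T\!\!\int g_s\varphi_s\,\Gamma_{\varphi_s}(h)\;\mathrm d\nu\,\mathrm ds .$$

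*Proof.* Let $R_\epsilon(s)=D(\varphi_se^{\epsilon h},\varphi_s)$, and abbreviate $g=g_s$ and $\mathcal E=\mathcal E_{\varphi_s}$. By Lemma 2, $R_\epsilon$ is Lipschitz and
$$R_\epsilon'(s)=\int g\varphi_se^{\epsilon h}\{S(\varphi_se^{\epsilon h})-S(\varphi_s)\}+\mathcal E(e^{\epsilon h},g).$$
The term from differentiating $S(\varphi_se^{\epsilon h})$ vanishes by Lemma 2(a). By convexity, the bracket is at least $\epsilon\mathcal A_{\varphi_s}h$. Since $g\ge0$,
$$R'_\epsilon(s)\ge\mathcal E(e^{\epsilon h},g)-\epsilon\,\mathcal E(ge^{\epsilon h},h)=\frac{\epsilon^2}2\{\mathcal E(h^2,g)-2\mathcal E(gh,h)\}+O(\epsilon^3).$$
The first-order terms cancel by symmetry, and the error is uniform in $s$ by Lemma 2(b). From the definition of $\Gamma$,
$$2\int g\varphi_s\Gamma_{\varphi_s}(h)=2\mathcal E(gh,h)-\mathcal E(h^2,g). \tag{11}$$
Now integrate over $s$, divide by $\epsilon^2/2$ and let $\epsilon\downarrow0$, using (9). ∎

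*Upper bound in Theorem 3.* Convexity gives $S(q)-S(\varphi)\ge\mathcal A_\varphi\log f$. Integrate this against $q=f\varphi$.

*Lower bound in Theorem 3.* Let $k=\sqrt f$ and consider the curve
$$\varphi_s=\frac q{(k+s)^2},\qquad g_s=\frac2{k+s},$$
which starts at $\varphi_0=\varphi$. Apply (11) with $h=k+s$. Since $g_sh$ is constant and $\Gamma_{\varphi_s}(k+s)=\Gamma_{\varphi_s}(k)$,
$$2\int g_s\varphi_s\Gamma_{\varphi_s}(k)=-\mathcal E_{\varphi_s}\big((k+s)^2,g_s\big)=\int q\,\mathcal A_{\varphi_s}g_s=-\frac{\mathrm d}{\mathrm ds}D(q,\varphi_s).$$
Lemma 3 and propriety now give
$$\mathcal E_\varphi(k)-\mathcal E_{\varphi_T}(k)\le D(q,\varphi)-D(q,\varphi_T)\le D(q,\varphi).$$
Finally, $\mathcal E_{c\psi}=c\,\mathcal E_\psi$ for constants $c>0$, and the logarithm of $T^2\varphi_T=q/(1+k/T)^2$ is a smooth curve in $1/T\in[0,1]$. So $\mathcal E_{\varphi_T}(k)=O(T^{-2})$ by Lemma 2(b). Let $T\to\infty$. ∎

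*Proof of Corollary 2.* The second pair of inequalities is immediate from (4). Since $H(q,\varphi)=\mathrm{Var}_\varphi(\sqrt f)$, (4) also gives $D\ge\lambda H$. For non-constant $h$ and $q\propto\varphi e^{\epsilon h}$, we have $H\sim\epsilon^2\mathrm{Var}_\varphi(h)/4$. By (9), $D/H\to2\mathcal E_\varphi(h)/\mathrm{Var}_\varphi(h)$ as $\epsilon\to0$. The infimum of this over $h\in\mathcal C$ is $2\lambda$, as $\mathcal C$ is a core for the form. ∎

## Appendix C. Proof of Theorem 4

**(c) implies (b).** Let $\gamma$ be the carré du champ of $\mathcal L$. By the Leibniz rule, $\mathcal L(\cdot)(x)$ annihilates any product of three functions vanishing at $x$. Taylor's theorem then gives $e^{-h}\mathcal Le^h=\mathcal Lh+\frac12\gamma(h,h)$, so $S$ is quadratic.

**(b) implies (a).** For all $w,h\in\mathcal C$ and $t\in\mathbb R$,
$$0\le D(e^w,e^{w+th})=t\int e^w\{Bh+Q(w,h)\}+\frac{t^2}2\int e^wQ(h,h).$$
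So the first integral vanishes and the second is non-negative. As $w$ is arbitrary, $Q(h,h)\ge0$ and $S$ is convex. Putting $w=sg$ in the first integral and differentiating at $s=0$ gives
$$\int g\,Bh=-\int Q(g,h). \tag{12}$$

If $g(x)=0$, then (7) gives $B(g^2)(x)+Q(w,g^2)(x)\ge0$ for every $w$. Hence $Q(w,g^2)(x)=0$. By polarisation, $Q(w,\cdot)(x)$ annihilates any product of two functions vanishing at $x$.

Now let $h$ vanish on an open set $U$. For each $x\in U$, a cut-off exhibits $h$ as such a product, so $Q(w,h)=0$ on $U$. If $g$ has compact support in $U$, the same argument applied to $g$ shows that $Q(g,h)=0$ everywhere. By (12), $Bh=0$ on $U$. Thus $S$ is local.

**(a) implies (c).** We show that $\Gamma_\varphi$ obeys the chain rule and does not depend on $\varphi$.

*Chain rule.* Fix $x$ and let $\ell(h)=\mathcal A_\varphi h(x)$. By locality and a cut-off, (7) holds whenever $g\le h$ near $x$ with equality at $x$. Let $k\in\mathcal C^m$, let $\alpha$ be smooth, and put $d_i=k_i-k_i(x)$. The function
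$$r=\{\alpha(k)-\alpha(k(x))\}^2-\Big\{\sum_i\partial_i\alpha(k(x))\,d_i\Big\}^2$$
satisfies $|r|\le\epsilon\sum d_i^2$ near $x$, for every $\epsilon>0$. So $\ell(\pm r)\le0$, and by sublinearity adding $r$ to a function does not change $\ell$. By (10) and Lemma 2(a),
$$\Gamma_\varphi(\alpha(k))=\sum_{i,j}\partial_i\alpha(k)\,\partial_j\alpha(k)\,\Gamma_\varphi(k_i,k_j)\quad\text{almost everywhere}. \tag{13}$$

*Stability.* For $g\ge0$, let $e(t)=\mathcal E_{\psi e^{tg}}(h)$. Lemma 3, applied to $s\mapsto\psi e^{(t-s)g}$, gives $e(t)\le e(0)+2\|g\|_\infty\int_0^te$. So $e(1)\le\exp(2\|g\|_\infty)\,e(0)$ by Grönwall's inequality. For general $g$ with $\|g\|_\infty\le\epsilon$, we apply this to $\epsilon\pm g$ and rescale, to obtain
$$e^{-3\epsilon}\mathcal E_1(h)\le\mathcal E_{e^g}(h)\le e^{3\epsilon}\mathcal E_1(h). \tag{14}$$

*Independence of $\varphi$.* Fix $\varphi$, $x_0$ and $\epsilon>0$. Rescaling $\varphi$ does not change $\Gamma_\varphi$, so assume that $\varphi(x_0)=1$. Choose $g\in\mathcal C$ with $\|g\|_\infty\le\epsilon$ and $e^g=\varphi$ on an open neighbourhood $U$ of $x_0$. By locality, $\mathcal E_\varphi=\mathcal E_{e^g}$ on functions supported in $U$.

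We use oscillating test functions, as in Le Jan (1978). Take $\chi\in\mathcal C$ supported in $U$. By (13),
$$\Gamma_\varphi(\chi\cos nh)+\Gamma_\varphi(\chi\sin nh)=\Gamma_\varphi(\chi)+n^2\chi^2\,\Gamma_\varphi(h),$$
and likewise for $\Gamma_1$. Apply (14) to both functions, add, divide by $n^2$ and let $n\to\infty$. This gives
$$e^{-3\epsilon}\int\chi^2\Gamma_1(h)\le\int\chi^2\varphi\,\Gamma_\varphi(h)\le e^{3\epsilon}\int\chi^2\Gamma_1(h).$$
Hence $e^{-4\epsilon}\Gamma_1(h)\le\Gamma_\varphi(h)\le e^{4\epsilon}\Gamma_1(h)$ almost everywhere on $U$. Countably many such sets cover $\mathcal X$, and $\epsilon$ is arbitrary. So $\Gamma_\varphi=\Gamma_1=:\Gamma$ almost everywhere.

*Conclusion.* By (13) and polarisation, for all $g,h\in\mathcal C$,
$$\int\varphi g\,\mathcal A_\varphi h=-\int\varphi\,\Gamma(g,h)=-\int\{\Gamma(\varphi g,h)-\varphi g\,\Gamma(\log\varphi,h)\}=\int\varphi g\{\mathcal A_1h+\Gamma(\log\varphi,h)\}.$$
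So $\mathcal A_\varphi h=\mathcal A_1h+\Gamma(\log\varphi,h)$. Integrating along $\varphi=e^{th}$ for $t\in[0,1]$ gives
$$S(e^h)=S(1)+\mathcal A_1h+\tfrac12\Gamma(h)\quad\text{almost everywhere}.$$
Therefore $\mathcal Lh=\{S(e^h)-S(e^{-h})\}/4$ is a continuous version of $\frac12\mathcal A_1h$, and its carré du champ is a continuous version of $\Gamma$. Since $\nu$ has full support, almost-everywhere relations between continuous functions hold everywhere. Thus $\mathcal L$ is a symmetric diffusion operator. The identity $e^{-h}\mathcal Le^h=\mathcal Lh+\frac12\Gamma(h)$ turns the last display into (c). ∎
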